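# An Online Algorithm for Graph Labeling with a Sharp Flow Bound on its Mistakes

Claude

*Autonomous unpublished manuscript*

## Abstract

Pelckmans and Suykens proved that the degrees in the subgraph spanned by the mistakes of their *graphtron* sum to at most four times the true cut. Mistakes that are not adjacent escape this bound. We remove this restriction by replacing edges with flows. Logarithms are to base 2.

(a) On every weighted graph with $n$ nodes, a deterministic polynomial-time learner ensures that the maximum flows from each mistake to the other mistakes sum to at most $2\log n+O(\log\log n)$ times the cut. Given an upper bound $k$ on the cut, the sum can be kept at most $(2\log n+6)k$, and every deterministic learner can be forced to $(2\log n-4)k$. As a consequence, every inequality between mistake set and cut that some deterministic learner can guarantee holds for ours within a factor $(1+o(1))\log n$. This factor is optimal.

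(b) With paths of at most $\ell$ edges, we give a local learner that needs no advance knowledge of the graph and is the graphtron when $\ell=1$. We show that the best possible constant in its bound is $2\log\ell+\Theta(\log\log\ell)$.

## 1. Introduction

In online graph labeling, an adversary names the nodes of a graph one at a time, and a learner guesses each label before it is revealed. The learner should do well whenever the true labeling $y^*$ has a small cut. The graphtron (Pelckmans & Suykens, 2008) stores the set $M$ of nodes on which it has erred, and lets the neighbours in $M$ vote. Its guarantee is

$$\sum_{i\in M}d_{M,i}\le 4\,\mathrm{cut}(y^*),\tag{1}$$

where $d_{M,i}$ is the weight of the edges from $i$ to the rest of $M$. This inequality describes where the mistakes can lie, but it is empty when $M$ is an independent set. Fakcharoenphol and Kijsirikul (2008) pointed out that the graphtron can err $\Omega(n)$ times on a path with one cut edge. They obtained $O(\mathrm{cut}(y^*)\log n)$ mistakes on connected unweighted graphs by routing one path to each new node, and suggested that many short disjoint paths should help further.

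Other work also bounds numbers of mistakes. There are bounds through effective resistance (Herbster & Pontil, 2007; Herbster, 2008) and through the independence number (Brautbar, 2009). The $p$-resistance method of Herbster and Lever (2009) achieves a logarithmic dependence on the diameter, at the price of a quadratic dependence on the cut. Reductions to paths and trees (Herbster et al., 2008; Cesa-Bianchi et al., 2009; Vitale et al., 2011; Cesa-Bianchi et al., 2013) give constant-factor optimality on unweighted trees, and bounds in terms of the resistance-weighted cut on general graphs. Herbster et al. (2015) use connectivity to bound the mistakes in each cluster.

Here we strengthen the structural statement (1) itself. We replace $d_{M,i}$ by the maximum flow between $i$ and the other mistakes. The factor 4 must then become logarithmic, and we determine its leading constant. To our knowledge, these inequalities and the matching lower bounds are new.

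Several ingredients are borrowed. Bayesian prediction along a path appears in Herbster et al. (2008), and learning from paths revealed online appears in Gentile et al. (2013). On a single path, our update is the usual conditioning of a Markov chain on its endpoint, known as Doob's $h$-transform. We combine overlapping paths by geometric averaging, in the spirit of tree reweighting (Wainwright et al., 2005). We also use minimum cut prediction (Blum & Chawla, 2001) and isolating cuts (Dahlhaus et al., 1994). One lower bound adapts Berlekamp's (1968) weight argument for liar games, in the variant where a candidate has to survive (Ellis et al., 2005).

Let $\mathcal G=(\mathcal V,\mathcal E)$ be undirected, with $n\ge2$ nodes, edge weights $a_{ij}>0$ and total weight $W$. For $X\subseteq\mathcal V$, let $\delta(X)$ be the weight of the edges leaving $X$. For $y\in\{-1,1\}^n$, put $\mathrm{cut}(y)=\delta(\{i:y_i=1\})$.

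For $v\notin U$, an *$\ell$-flow* $f$ from $U$ to $v$ assigns amounts $f_P>0$ to some simple paths $P$ of at most $\ell$ edges. Each path starts in $U$, has no other node in $U$, and ends at $v$. The paths through an edge together carry at most its weight. Write $|f|=\sum_P f_P$, and let $\lambda_\ell(v,U)$ be the largest possible $|f|$. This quantity is nondecreasing in $U$, because a path can be shortened to start at its last node in $U$. By the max-flow min-cut theorem,

$$\lambda(v,U):=\lambda_n(v,U)=\min\{\delta(X):v\in X,\ X\cap U=\emptyset\}.\tag{2}$$

## 2. Flowtron Algorithm

Regard each edge as two opposite arcs $e$, each with the full weight $a_e$ of the edge. The *flowtron* keeps a $2\times2$ matrix $Q_e$ on every arc. The entry $Q_e(b,b')$ expresses how plausible the label $b'$ is at the head of $e$, given the label $b$ at its tail.

---

**Algorithm 1** Flowtron

**Input:** $\ell\ge1$ and $0<\theta\le\frac12$. Start with $M=\emptyset$, $Q_e(b,b)=1-\theta$ and $Q_e(b,-b)=\theta$.

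**repeat**

1. Receive a node $v\notin M$. Choose an $\ell$-flow $f$ from $M$ to $v$, by default a maximum one.
2. For each path $P=(u_0,\dots,u_r)$ of $f$ and each $c\in\{-1,1\}$, compute the vectors
$$h^{P,c}_r(b)=\mathbf 1[b=c],\qquad h^{P,c}_{s-1}=Q_{(u_{s-1},u_s)}\,h^{P,c}_s\quad(s=r,\dots,1).$$
3. Predict a label $c$ that minimizes the score
$$g(c)=-\sum_P f_P\log h_0^{P,c}(y^*_{u_0}).$$
4. Receive $c=y^*_v$. On a mistake, add $v$ to $M$ and *update*: for each $P$ and each of its arcs $e=(u_{s-1},u_s)$, multiply every entry $Q_e(b,b')$ by
$$\left(h^{P,c}_s(b')\big/h^{P,c}_{s-1}(b)\right)^{f_P/a_e},$$
using the vectors from step 2.

**until** the questions end

---

We measure the mistake set in two ways.

**Definition 1 (Flow Degrees)** *Let $v_1,\dots,v_m$ be the nodes of $M$ in order of occurrence. Put*

$$\Lambda_\ell(M)=\sum_{t=1}^m\lambda_\ell(v_t,\{v_1,\dots,v_{t-1}\}),\qquad \Gamma(M)=\sum_{i\in M}\lambda(i,M\setminus\{i\}).$$

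Both $2\Lambda_\ell(M)$ and $\Gamma(M)$ are at least $2\Lambda_1(M)=\sum_{i\in M}d_{M,i}$, which is the left side of (1).

For $\ell=1$, an updated arc is never used again. Hence $g(-1)-g(1)=\log\frac{1-\theta}{\theta}\sum_{j\in M}a_{jv}y_j^*$, and for $\theta<\frac12$ the rule is the graphtron. At each mistake at least half of the voting weight lies on cut edges, which gives (1).

Longer paths use the same edge many times. The next lemma controls this reuse, and does not depend on the prediction rule.

**Lemma 1 (Total Score)** *Let updates be made in any subset of the rounds. Suppose that each round uses an $\ell$-flow from a set of labeled nodes that includes all nodes at which earlier updates were made. Then in every round*

$$g(1)+g(-1)\ge2|f|.\tag{3}$$

*With $t$ ranging over the update rounds,*

$$\sum_t g_t(y^*_{v_t})\le 2\log\tfrac1\theta\cdot\mathrm{cut}(y^*)+2\theta\min\Big\{\ell\sum_t|f_t|,\ 2W\Big\}.\tag{4}$$

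*Proof:* We first check two invariants. Each $Q_e$ is nonnegative with row sums at most 1. Its entries are positive unless an update has been made at the head of $e$.

Assume these hold at the start of a round. All matrices on the chosen paths are then positive, and so is $h_s^{P,c}$ for $s<r$. The scores and the update are therefore well defined. For an arc $e=(u_{s-1},u_s)$ of $P$ and $c=y_v^*$, put

$$R_e^P(b,b')=Q_e(b,b')\,h^{P,c}_s(b')\big/h^{P,c}_{s-1}(b).$$

The rows of $R_e^P$ sum to 1. With $\alpha_e=\sum_{P\ni e}f_P/a_e\le1$, the update reads, entry by entry,

$$Q_e^{\rm new}=Q_e^{\,1-\alpha_e}\prod_{P\ni e}(R_e^P)^{f_P/a_e}.\tag{5}$$

By the weighted arithmetic-geometric mean inequality, the row sums stay at most 1. Zeros arise only on arcs entering $v$, and only in the column $-y_v^*$. This proves the invariants.

The two numbers $h_0^{P,\pm1}(y^*_{u_0})$ form a row of the product of the matrices along $P$. Their sum is at most 1, so their product is at most $\frac14$. This gives (3).

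For an arc $e=(i,j)$, let $D_e=-\log Q_e(y_i^*,y_j^*)$. This number is always finite and nonnegative. An update lowers $\sum_e a_eD_e$ by exactly

$$\sum_P f_P\sum_{s=1}^{r}\Big(\log h_s^{P,c}(y^*_{u_s})-\log h_{s-1}^{P,c}(y^*_{u_{s-1}})\Big)=g(y_v^*),$$

since the inner sum telescopes and $h_r^{P,c}(y_v^*)=1$. The left side of (4) thus equals $\sum_e a_e(D_e^{\rm initial}-D_e^{\rm final})$.

Each of the two arcs of a cut edge starts with $D_e=\log\frac1\theta$. These arcs contribute at most $2\log\frac1\theta\cdot\mathrm{cut}(y^*)$ in total.

Every other arc starts with $D_e=\varepsilon:=-\log(1-\theta)$, and $\varepsilon\le2\theta$ by convexity on $[0,\frac12]$. As the entries of $R_e^P$ are at most 1, equation (5) gives $D_e^{\rm new}\ge(1-\alpha_e)D_e$. Let $F_e$ be the total flow through $e$ in the update rounds. Then

$$D_e^{\rm final}\ge\varepsilon\prod_t(1-\alpha_{e,t})\ge\varepsilon\max\{0,\,1-F_e/a_e\}.$$

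So this arc contributes at most $2\theta\min\{F_e,a_e\}$. Finally, $\sum_eF_e\le\ell\sum_t|f_t|$ and $\sum_ea_e=2W$. □

From now on, write

$$\theta_\ell=\frac1{\ell(4+\log\ell)},\qquad K_\ell=2\log\ell+2\log(4+\log\ell)+6.$$

**Theorem 1 (Local Mistake Bound)** *Run the flowtron with $\theta=\theta_\ell$. However the $\ell$-flows are chosen, their values in the mistaken rounds sum to at most $K_\ell\,\mathrm{cut}(y^*)$. In particular, with maximum $\ell$-flows,*

$$\Lambda_\ell(M)\le K_\ell\,\mathrm{cut}(y^*).$$

*Proof:* On a mistake, the true label has a score at least as large as the other label. So $g(y_v^*)\ge|f|$ by (3). With $\beta=4+\log\ell$, inequality (4) gives

$$(1-2/\beta)\sum_t|f_t|\le2\log(\ell\beta)\,\mathrm{cut}(y^*).$$

Since $\log\beta\le\beta/2$ for $\beta\ge4$, we have $\log(\ell\beta)\le\frac32(\beta-2)$. Therefore

$$\frac{2\log(\ell\beta)}{1-2/\beta}=2\log(\ell\beta)+\frac{4\log(\ell\beta)}{\beta-2}\le K_\ell.\tag{6}$$

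□

To bound $\Gamma(M)$, we must also pay for the increase that a new mistake causes in the flow degrees of the old ones. Let $\mu$ be the least cut of a labeling that agrees with $y^*$ on $M$. Let $\mu_c\ge\mu$ be the least cut if, in addition, $v$ has label $c$.

**Lemma 2 (Growth of the Degrees)** *For $v\notin M$,*

$$\Gamma(M\cup\{v\})-\Gamma(M)\le\lambda(v,M)+(\mu_1-\mu)+(\mu_{-1}-\mu).$$

*Proof:* For $i\in M$, put $M_i=M\setminus\{i\}$ and $\Delta_i=\lambda(i,M_i\cup\{v\})-\lambda(i,M_i)\ge0$. The left side equals $\lambda(v,M)+\sum_i\Delta_i$. Let $X_i$ attain the minimum (2) for $\lambda(i,M_i)$.

At most one $\Delta_i$ is positive. To see this, take $i\ne j$ and use the standard cut inequality

$$\delta(X_i\setminus X_j)+\delta(X_j\setminus X_i)\le\delta(X_i)+\delta(X_j).$$

The two sets on the left are feasible in (2) for $i$ and $j$ respectively, so both are optimal. They are disjoint, so one of them avoids $v$. The corresponding $\Delta$ is zero.

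Now fix $i\in M$ and let $c=y_i^*$. Take a labeling that attains $\mu_{-c}$, and let $Y$ be its set of nodes with label $c$. The set $X_i\cap Y$ contains $i$ and avoids $M_i\cup\{v\}$. The set $X_i\cup Y$ meets $M$ in the same nodes as $Y$ does. Submodularity of $\delta$ gives

$$\lambda(i,M_i\cup\{v\})+\mu\le\delta(X_i\cap Y)+\delta(X_i\cup Y)\le\lambda(i,M_i)+\mu_{-c}.$$

Hence $\Delta_i\le\mu_{-c}-\mu$, and the lemma follows. □

The *global flowtron* knows the whole graph. It uses $\ell=n$ and maximum flows, and in step 3 it minimizes $g(c)+2\mu_c$ instead of $g(c)$.

**Theorem 2 (Global Mistake Bound)**

*(a) The global flowtron with $\theta=\theta_n$ satisfies*

$$\sum_{i\in M}\lambda(i,M\setminus\{i\})\le\big(2\log n+2\log(4+\log n)+10\big)\,\mathrm{cut}(y^*).$$

*(b) Suppose a number $k\ge\mathrm{cut}(y^*)$ is known. Run the global flowtron with $\theta=1/n$ on the contraction of $\mathcal G$ described below. Then*

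$$\sum_{i\in M}\lambda(i,M\setminus\{i\})\le(2\log n+6)\,k.$$

*Proof:* On a mistake with true label $c$, the quantity $g(c)+2(\mu_c-\mu)$ is at least its average over the two labels. By (3) and Lemma 2, this average is at least $\Gamma(M\cup\{v\})-\Gamma(M)$. The increments $\mu_c-\mu$ sum to the final value of $\mu$, which is at most $\mathrm{cut}(y^*)$. Hence

$$\Gamma(M)\le\sum_tg_t(y^*_{v_t})+2\,\mathrm{cut}(y^*).\tag{7}$$

For (a), monotonicity gives $\sum_t|f_t|=\Lambda_n(M)\le\Gamma(M)$. By (4) and (7),

$$(1-2\theta_n n)\,\Gamma(M)\le\big(2\log\tfrac1{\theta_n}+2\big)\,\mathrm{cut}(y^*).$$

Using (6) and $2\theta_nn\le\frac12$, we obtain $\Gamma(M)\le(K_n+4)\,\mathrm{cut}(y^*)$, as claimed.

For (b), start from the partition of $\mathcal V$ with a single class. While some cut of weight at most $k$ splits a class, refine the partition by that cut. Such cuts are found by maximum flow computations, and at most $n-1$ of them are used. At the end, $y^*$ is constant on each class. Every edge between two classes lies in one of the chosen cuts, so contracting the classes leaves total weight $W\le k(n-1)$.

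Run the learner on the contracted graph. If a class is already in its mistake set, answer with the stored label. The mistakes then lie in distinct classes. By (2), their flow degrees in $\mathcal G$ are at most those in the contracted graph. Now (4) and (7) give

$$\Gamma(M)\le(2\log n+2)k+4W/n\le(2\log n+6)k.\qquad□$$

The next corollary compares $\Gamma$ with every other quantity that could stand on the left of (1). Call a function $F$ on subsets of $\mathcal V$ *attainable* if some deterministic learner on $\mathcal G$ keeps $F(M')\le\mathrm{cut}(y)$ for its mistake set $M'$, for every labeling $y$ and after every sequence of questions. That learner may be tailored to $F$ and may use unlimited time.

**Corollary 1 (All Attainable Inequalities)** *Let $\rho_n=\log n+\log(4+\log n)+5$. The learner of Theorem 2(a) satisfies*

$$F(M)\le\rho_n\,\mathrm{cut}(y^*)$$

*for all attainable $F$ simultaneously.*

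*Proof:* Take the learner that attains $F$. Ask it exactly the nodes of $M$, and contradict each of its predictions. Its mistake set is then $M$.

One of the two resulting label classes $A\subseteq M$ has $\sum_{i\in A}\lambda(i,M_i)\le\Gamma(M)/2$. With $X_i$ as in Lemma 2, give the label of $A$ to $\bigcup_{i\in A}X_i$ and the other label to all remaining nodes. This labeling agrees with the answers, and its cut is at most $\Gamma(M)/2$. So $F(M)\le\Gamma(M)/2\le\rho_n\,\mathrm{cut}(y^*)$. □

We turn to tightness. Suppose the ends of a path with $2^B$ edges are assigned opposite labels. To *bisect* the path, the adversary asks the midpoint, contradicts the prediction, and continues in the half whose ends disagree. This forces $B$ mistakes from any deterministic learner and cuts one edge.

On a path with $n$ nodes and all weights equal to $k$, one can take $B=\lfloor\log(n-1)\rfloor\ge\log n-1$. The cut is $k$, and

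$$\Gamma(M)\ge2k(B-1)\ge(2\log n-4)\,k.$$

The leading constant in Theorem 2(a) is therefore optimal, and Theorem 2(b) is optimal up to an additive $10k$.

The same run shows that no deterministic learner satisfies Corollary 1 with a factor below $\log n-2$. Let $F$ equal $k(B-1)$ on this particular set $M$, and zero on all other sets. Consider a learner whose predictions on $M$ are fixed and alternate along the path. It errs on all of $M$ only if the true labels also alternate. So $F$ is attainable.

In Theorem 1, even the order of the second term is necessary.

**Theorem 3 (Lower Bound for Short Paths)** *For all large $\ell$ there is a graph on which every deterministic learner, even one that knows the graph, can be forced to have $\Lambda_\ell(M)>0$ and*

$$\Lambda_\ell(M)\ge\big(2\log\ell+\log\log\ell-\log\log\log\ell-O(1)\big)\,\mathrm{cut}(y^*).$$

*Proof:* Assume $B=\lfloor\log\ell\rfloor-1\ge32$, and put

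$$N=2^B,\qquad q=\frac{4\log B}{B}<1,\qquad \gamma=\log\frac1q,\qquad T_0=\lceil4B/q\rceil.$$

Then $2N\le\ell$ and $\gamma<\log(2/q)\le\log B$. The graph is a comb. Its spine is a path $x_0,\dots,x_N$ with unit weights. Each interior spine node carries $T_0$ teeth, which are pendant paths of $N$ edges of weight 2.

The adversary contradicts every prediction, so every node it asks enters $M$. It first asks $x_0$ and $x_N$, after which $\Lambda_\ell(M)\ge1$. If their labels agree, the constant labeling proves the claim. Otherwise we may assume that $x_0$ has label $1$ and $x_N$ has label $-1$.

For $1\le j\le N$, let *candidate* $j$ be the spine labeling that gives $x_i$ the label $1$ exactly when $i<j$. The adversary next asks tips of teeth. Let $k_j$ count the tips asked so far whose label differs from the one that candidate $j$ gives to the base of the tooth. Give candidate $j$ the weight $q^{k_j}$, and let $Z$ be the total weight. Initially $Z=N$.

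The adversary continues while fewer than $T_0$ tips have been asked and every weight is below $qZ/2$. Under this condition some prefix sum $\sum_{j\le i}q^{k_j}$, with $1\le i<N$, lies within $qZ/4$ of $Z/2$. The adversary asks the tip of an unused tooth at $x_i$. That tip can receive one unit of flow from each of $x_0$ and $x_N$, so it adds 2 to $\Lambda_\ell$. Whatever its label, $Z$ is multiplied by at least

$$1-(1-q)\big(\tfrac12+\tfrac q4\big)\ge\tfrac12\big(1+\tfrac q2\big)\ge2^{-(1-q/2)}.$$

Suppose this phase ends after $T$ tips. Then $Z\ge2^{B-T(1-q/2)}$. Let $j$ be a heaviest candidate and put $k=k_j$. We claim that

$$2T\ge2B+(2k+1)\gamma.\tag{8}$$

If $q^k\ge qZ/2$, then $T(1-q/2)\ge k\gamma+B-\log B$. Consequently

$$2T\ge2k\gamma+(2+q)(B-\log B)\ge2k\gamma+2B+\log B,$$

which implies (8). Otherwise $T=T_0$. In that case $q^k\ge Z/N$ gives $T(1-q/2)\ge k\gamma$. So $2T\ge2k\gamma+qT_0\ge2k\gamma+4B$, and (8) follows again.

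The adversary now labels the spine by candidate $j$ and bisects the $k$ teeth whose tip disagrees with their base. Each node asked can receive two units of flow from the tip and one unit from each end of the spine. These paths have at most $2N$ edges, and are shortened where they meet $M$. Each of the $kB$ questions therefore adds 4 to $\Lambda_\ell$.

All other teeth take the label of their base. The cut is $1+2k$, and by (8),

$$\Lambda_\ell(M)\ge2T+4kB\ge(2B+\gamma)(1+2k).$$

Since $\gamma=\log B-\log\log B-2$, the theorem follows. □

Theorem 1 also bounds the number of mistakes.

**Corollary 2 (Number of Mistakes)** *Suppose the nodes asked can be divided into $N$ groups, such that any two nodes of a group are joined by an $\ell$-flow of value $\kappa>0$. With $\theta=\theta_\ell$ and maximum $\ell$-flows, and without knowing the groups or $\kappa$, the flowtron satisfies*

$$|M|\le N+K_\ell\,\mathrm{cut}(y^*)/\kappa.$$

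*Proof:* Every mistake after the first in its group adds at least $\kappa$ to $\Lambda_\ell(M)$. □

This quantifies the benefit of short disjoint paths, and only the connectivity between the nodes asked matters. The leading constant is again optimal. On an unweighted cycle with $\ell=2^{B+1}$ nodes we have $N=1$ and $\kappa=2$. Bisecting both halves forces $2\log\ell-2$ mistakes with a cut of 2.

For another example, take a connected graph and replace each weight by $a_{ij}r_{ij}$, where $r_{ij}$ is the effective resistance. By Kirchhoff's theorem, these are the edge probabilities of a random spanning tree, so every nontrivial cut now has weight at least 1. Corollary 2 gives

$$|M|\le1+K_n\sum_{\{i,j\}\in\mathcal E:\ y_i^*\ne y_j^*}a_{ij}r_{ij}.$$

This is a deterministic bound in terms of the resistance-weighted cut of Cesa-Bianchi et al. (2013), and it holds for arbitrary weights.

## 3. Discussion

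We close with the costs of the method, three extensions of Theorem 1, and the remaining gaps.

1. **Time.** We count operations on real numbers at unit cost. Given the flow, a round of Algorithm 1 takes time linear in the total length of its paths. A maximum $\ell$-flow is found by a linear program on $\ell+1$ layered copies of the ball of radius $\ell$ around $v$. Theorem 1 also accepts any cheaper flow. The global flowtron needs three ordinary maximum flow computations per round.

2. **Space and growing graphs.** Algorithm 1 stores $M$ and the matrices it has changed. With unit weights and edge-disjoint paths of unit flow, there are at most $\ell K_\ell\,\mathrm{cut}(y^*)$ such matrices, whatever $n$ is. A flow in the part of the graph seen so far is also a flow in the final graph. So the first statement of Theorem 1 holds while nodes and edges keep arriving.

3. **Many classes.** The constant $K_\ell$ is valid for any finite number of classes. Keep one set of matrices for each class $c$ against the rest, with score $g_c$ and a common set $M$. Predict the class $\hat c$ that minimizes $g_c(1)-g_c(-1)$. If the truth is $c\ne\hat c$, update only these two sets. The choice of $\hat c$ and (3) give $g_c(1)+g_{\hat c}(-1)\ge2|f|$. The binary cuts sum to twice the multiclass cut. Summing (4) over the classes and dividing by two gives the inequality used in Theorem 1.

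4. **Signed edges.** If an edge indicates that its ends should disagree, exchange the two columns of its initial matrices. The proofs of Lemma 1 and Theorem 1 are unchanged, with the weight of the violated edges in place of the cut.

5. **Randomization halves the constant.** Fix $y^*$ in advance and take $\theta=\theta_\ell$. Use maximum $\ell$-flows from all nodes labeled so far, and charge $|f|$ for a mistake. Put $H(c)=\max\{0,g(c)-2\theta\ell|f|\}$. When $|f|>0$, predict $c$ with probability proportional to $H(-c)$, and update exactly when $H(y_v^*)>0$. By (3), the expected charge of the round is at most $H(y_v^*)/(2-4\theta\ell)$. By (4) and (6), the expected total is at most $\frac12K_\ell\,\mathrm{cut}(y^*)$. This leading constant is optimal. On an unweighted path with $2^B\le\ell$ edges, revealed ends and one uniformly random cut edge, binary search asks $B$ questions of charge 2. Any learner misses each with probability $\frac12$.

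6. **What remains open.** Theorems 1 and 3 place the coefficient of $\log\log\ell$ between 1 and 2. We do not know whether Theorem 2(a) needs its $\log\log n$ term. Our optimality statements concern the worst case over graphs. On a particular graph, a resistance bound or a tree-specific bound on $|M|$ may be smaller than Corollary 2.
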